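\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pkso}{\textsf{P$k$SO}\xspace}
\newcommand{\pcks}{\textsf{PC$k$S}\xspace}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Simpler Algorithms for Priority $k$-Supplier\\ with Outliers and Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of \emph{Priority $k$-Supplier with Outliers} has facilities and clients in a metric space, and a radius $r_v$ for each client $v$. One must open $k$ facilities so that a prescribed number of clients $v$ are within distance $\alpha r_v$ of an open facility, with $\alpha$ as small as possible. In \emph{Priority Colorful $k$-Supplier} each of $c$ client classes has its own quota. Chekuri and Song gave a $(1+3\sqrt3)\approx 6.196$-approximation for the first problem, and a $17$-approximation with $k+2c-1$ centers for the second.

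We give short proofs of both results, with better constants. For outliers we obtain a $5$-approximation from a greedy pass over the clients and a bisection search. It solves no linear program or flow problem. For colors we obtain a $9$-approximation with $k+c-1$ centers by adapting a known iterative rounding scheme.
\end{abstract}

\section{Introduction}

The $k$-Supplier problem asks for a set $S$ of $k$ facilities that minimizes the largest distance $d(v,S)$ from a client $v$ to $S$. Hochbaum and Shmoys~\cite{HS86} showed that the best achievable approximation ratio is $3$, unless $P=NP$. In the \emph{priority} version, which goes back to Plesn\'ik~\cite{Ple87}, the distance of $v$ is measured in units of its own radius $r_v$. The ratio $3$ survives the addition of priorities~\cite{BCCN22}, and it survives the addition of outliers~\cite{CKMN01}.

The combination of the two, \emph{Priority $k$-Supplier with Outliers} (\pkso), has been harder to handle. The usual rounding for priorities scans the clients by radius, whereas the usual rounding for outliers scans them by their coverage in an LP solution. Bajpai, Chakrabarty, Chekuri and Negahbani~\cite{BCCN22} reconciled the two orders. They group the radii into geometric classes, filter each class by coverage, join the surviving clients in a contact DAG, and pack paths in the DAG by a minimum-cost flow. This gives a ratio of $9$, which, as they point out, is also implicit in work of Harris et al.~\cite{HLP19}.

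Chekuri and Song~\cite{CS24} reached $1+3\sqrt3$ by reordering the classes and optimizing their width. They also introduced \emph{Priority Colorful $k$-Supplier} (\pcks), which adds priorities to the colorful model of Bandyapadhyay et al.~\cite{BIPV19}. By turning the DAG into a forest and analyzing a second LP on that forest, they obtained a ratio of $17$ with $k+2c-1$ centers. We know of no later improvement or simplification of either result.

\paragraph{Results and ideas:} Our main result is a $5$-approximation for \pkso (Theorem~\ref{thm:outliers}). We avoid the conflict between the two orders by working with the dual, where the order by radius is the only one needed. Give every facility a capacity $\lambda$. Scan the clients by increasing radius, and give each the largest weight, up to $1$, that the facilities within its radius can still absorb. A client that receives less than $1$ is close to a facility that was filled by clients of no larger radius. Bisection on $\lambda$ then yields $k$ almost full facilities with disjoint client sets, such that every client of weight below $1$ is within five short steps of one of them. A count of weights finishes the proof.

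The tools have well-known sources. The order by radius is Plesn\'ik's~\cite{Ple87}. Raising dual variables one at a time is Kolen's algorithm for totally balanced covering~\cite{Kol82}. The closest precedent is Mestre's use of that algorithm for partial cover~\cite{Mes08}: he merges the solutions at two nearby multipliers, using the fact that their duals nearly agree (see also~\cite{CG99,AS16}). Selecting a partner in the larger solution for each member of the smaller one is an idea of Jain and Vazirani~\cite{JV01}. Our contribution is to observe that, under the order by radius, these tools lose only a factor $5$ in distance and nothing in the number of centers or outliers.

For \pcks we obtain a ratio of $9$ with $k+c-1$ centers (Theorem~\ref{thm:colors}). This proof is independent of the first and combines two existing ideas. The rule for maintaining disjoint balls, and the calculation that leads to $9$, are adapted from Harris et al.~\cite[Section~2.1]{HLP19}, whose method is related to that of Krishnaswamy, Li and Sandeep~\cite{KLS18}. Making one color the objective and opening the support of an extreme point comes from~\cite{BIPV19}.

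Table~\ref{tbl:results} compares the bounds. Our proofs use none of the cited results; the second uses only textbook facts about linear programming. We do not revisit the knapsack version or the bounds in~\cite{CS24} for special radii and for two colors.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Problem} & \cite{BCCN22} & \cite{CS24} & \textbf{Here}\\
\hline
\pkso (ratio) & $9$ & $1+3\sqrt3$ & $5$\\
\hline
\pcks (ratio, centers) & & $(17,\,k+2c-1)$ & $(9,\,k+c-1)$\\
\hline
\end{tabular}
\caption{Guarantees for arbitrary radii.}
\label{tbl:results}
\end{table}

\paragraph{Organization:} Section~\ref{sec:prelims} fixes notation and presents the greedy pass. Sections~\ref{sec:pkso} and~\ref{sec:pcks} prove the two theorems, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelims}

\begin{definition}[\pkso]
We are given a finite metric space $(F\cup C,d)$ of facilities and clients, a radius $r_v>0$ for each $v\in C$, and positive integers $k$ and $m\le |C|$. A set $S\subseteq F$ \emph{$\alpha$-covers} $v$ if $d(v,S)\le\alpha r_v$. We seek the least $\alpha$ for which some set of at most $k$ facilities $\alpha$-covers at least $m$ clients, together with such a set.
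\end{definition}

The optimum $\alpha^*$ is one of the ratios $d(f,v)/r_v$, so we may try them all and keep the best output. It suffices to analyze the correct guess. After multiplying the radii by $\alpha^*$, some $k$ or fewer facilities $1$-cover at least $m$ clients. (If $\alpha^*=0$ the radii become zero, which is harmless below.)

Number the clients $1,\dots,n$ so that $r_1\le\dots\le r_n$, and write $[v]=\{1,\dots,v\}$. For a facility $f$, let $N(f)=\{v\in C: d(f,v)\le r_v\}$. For a vector $y$ and an index set $K$, let $y(K)=\sum_{v\in K}y_v$. A \emph{star} is a nonempty set of clients $K$ together with a facility $f$, its \emph{center}, such that $K\subseteq N(f)$. Two stars \emph{meet} if they share a client and are \emph{disjoint} otherwise. In particular, every star meets itself.

Algorithm~\ref{alg:sweep} computes client weights $y^\lambda$ and a family $\cA^\lambda$ of disjoint stars.

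\begin{algorithm}[ht]
\caption{Sweep}
\label{alg:sweep}
\begin{algorithmic}[1]
\Require A capacity $\lambda\ge0$
\State $\cA\gets\emptyset$
\For{$v=1$ to $n$}
  \State $y_v\gets\min\big(\{1\}\cup\{\lambda-y(N(f)\cap[v-1]) : f\in F,\ v\in N(f)\}\big)$ \label{line:raise}
  \If{$y_v<1$}
    \State let $f$ attain the minimum, and let $K_v$ be the star $N(f)\cap[v]$ with center $f$
    \State add $K_v$ to $\cA$ unless it meets a star already in $\cA$
  \EndIf
\EndFor
\Ensure $y^\lambda=y$ and $\cA^\lambda=\cA$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:sweep}
For all $\lambda,\mu\ge0$:\\
(a) $y^\lambda\in[0,1]^C$, and $y^\lambda(N(f))\le\lambda$ for every $f\in F$.\\
(b) $y^\lambda(K)=\lambda$ for every $K\in\cA^\lambda$.\\
(c) $\sum_{v\in C}|y^\lambda_v-y^\mu_v|\le 2^n|\lambda-\mu|$.
\end{lemma}

\begin{proof}
Line~\ref{line:raise} never exceeds the remaining capacity of a facility, and when $y_v<1$ it uses up the capacity of the center of $K_v$. This gives (a) and (b). A minimum changes by at most the largest change in its terms, so
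\[
|y^\lambda_v-y^\mu_v|\le|\lambda-\mu|+\sum_{u<v}|y^\lambda_u-y^\mu_u|.
\]
By induction $|y^\lambda_v-y^\mu_v|\le2^{v-1}|\lambda-\mu|$, and summing over $v$ gives (c).
\end{proof}

\section{Priority $k$-Supplier with Outliers}
\label{sec:pkso}

There may be no capacity at which the sweep returns exactly $k$ stars. We therefore combine a small family with a large one.

\begin{lemma}
\label{lem:merge}
Let $\cA$ and $\cB$ each be a family of disjoint stars, with $|\cA|\le k\le|\cB|$. Then we can efficiently find a family $\cT\subseteq\cA\cup\cB$ of exactly $k$ disjoint stars such that every star of $\cA$ meets a star of $\cT$.
\end{lemma}

\begin{proof}
Add to $\cB$ the stars of $\cA$ that meet no star of $\cB$. The enlarged family is still disjoint, and every star of $\cA$ meets one of its members. Select one such member for each star of $\cA$, and then select arbitrary further members until there are $k$.
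\end{proof}

Algorithm~\ref{alg:outliers} applies this to two nearly equal capacities. At capacity $n$ every weight is $1$, so $\cA^n=\emptyset$. Hence, if $|\cA^0|>k$, we can start from $[\mu,\lambda]=[0,n]$ and repeatedly halve the interval while keeping $|\cA^\mu|>k\ge|\cA^\lambda|$. This does not require $|\cA^\lambda|$ to be monotone in $\lambda$. There are $O(n)$ halvings. The sweep only adds, subtracts and compares, so all capacities and weights have $O(n)$ bits, and the running time is polynomial.

\begin{algorithm}[ht]
\caption{Bisect and Merge}
\label{alg:outliers}
\begin{algorithmic}[1]
\If{$|\cA^0|\le k$}
  \State $\lambda\gets0$, $\cT\gets\cA^0$
\Else
  \State find by bisection $\mu<\lambda\le\mu+2^{-n-1}$ with $|\cA^\mu|>k\ge|\cA^\lambda|$
  \State obtain $\cT$ from Lemma~\ref{lem:merge} with $\cA=\cA^\lambda$ and $\cB=\cA^\mu$
\EndIf
\Ensure The set $S$ of centers of the stars in $\cT$
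\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:outliers}
\pkso has a deterministic polynomial-time $5$-approximation.
\end{theorem}

\begin{proof}
In both branches of Algorithm~\ref{alg:outliers} we have $|S|\le k$, and every star of $\cA^\lambda$ meets a star of $\cT$. Let $y=y^\lambda$, and let $U$ be the union of the stars in $\cT$. The clients of $U$ are $1$-covered by $S$.

\emph{Every client $v$ with $y_v<1$ is $5$-covered.} Let $f$ be the center of $K_v$. At the end of iteration $v$ of the sweep, the current family contains a star $K\subseteq[v]$ that meets $K_v$, possibly $K_v$ itself. Let $g$ be its center and let $u\in K\cap K_v$. In turn, $K$ shares a client $w$ with a star of $\cT$, whose center is some $h\in S$. Since $u,w\in K\subseteq[v]$, the walk $v,f,u,g,w,h$ gives
\[
d(v,h)\le r_v+2r_u+2r_w\le5r_v.
\]

\emph{The total weight is small.} An optimal solution has at most $k$ facilities $f$, and their sets $N(f)$ miss at most $n-m$ clients. By Lemma~\ref{lem:sweep}(a),
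\begin{equation}
\label{eq:upper}
y(C)\le k\lambda+n-m.
\end{equation}

\emph{The weight of $U$ exceeds $k\lambda-1$.} This is trivial in the first branch, where $\lambda=0$. In the second, $U$ consists of $k<n$ disjoint stars $K$, each with $y(K)=\lambda>\mu$ or $y^\mu(K)=\mu$ by Lemma~\ref{lem:sweep}(b). By Lemma~\ref{lem:sweep}(c),
\[
y(U)\ \ge\ k\mu-\sum_{v\in U}|y_v-y^\mu_v|\ \ge\ k\lambda-(k+2^n)(\lambda-\mu)\ >\ k\lambda-1.
\]

A client that is not $5$-covered has weight $1$ and lies outside $U$. The number of such clients is thus at most $y(C)-y(U)<n-m+1$. Being an integer, it is at most $n-m$.
\end{proof}

Like the bound in~\cite{CS24}, ours holds against the natural LP relaxation, although we never solve it. Suppose that $x\in\mathbb{R}_{\ge0}^F$ has $x(F)\le k$, and that the coverages $z_v=\min(1,\sum_{f:v\in N(f)}x_f)$ sum to at least $m$. Then
\[
y(C)=\sum_v y_vz_v+\sum_v y_v(1-z_v)\le\sum_f x_f\,y(N(f))+\sum_v(1-z_v)\le k\lambda+n-m.
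\]
This is~\eqref{eq:upper}, the only place where the proof refers to an optimal solution.

\section{Priority Colorful $k$-Supplier}
\label{sec:pcks}

\begin{definition}[\pcks]
The data are as in \pkso, except that $C$ is split into classes $C_1,\dots,C_c$ with integer quotas $0\le m_i\le|C_i|$, not all zero. The chosen facilities must $\alpha$-cover at least $m_i$ clients of $C_i$ for every $i$.
\end{definition}

We guess the optimum and scale the radii as before. Let $B(v)=\{f\in F:d(f,v)\le r_v\}$ be the \emph{ball} of $v$. The algorithm keeps a fractional solution $x\in\mathbb{R}_{\ge0}^F$, a set $D$ of clients that it has committed to cover, and a set $R\subseteq D$ of representatives. Put
\[
\Phi_i(x)=|C_i\cap D|+\sum_{v\in C_i\setminus D}\min\big(1,x(B(v))\big).
\]
The following will hold throughout:
\begin{equation}
\label{eq:inv}
\begin{gathered}
x(F)\le k,\qquad \Phi_i(x)\ge m_i\ \text{ for all } i,\\
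\text{the balls $B(u)$, $u\in R$, are disjoint and satisfy } x(B(u))\ge1.
\end{gathered}
\end{equation}
For $D=R=\emptyset$ this is the natural LP relaxation, once each minimum is replaced by a variable bounded by both of its terms. It is feasible for the correct guess, and we discard any guess for which it is not. The algorithm updates $x$ using the program
\begin{align}
\max\quad &\Phi_1(x) \tag{$\mathrm{LP}(D,R)$}\\
&\Phi_i(x)\ge m_i && 2\le i\le c \label{c:color}\\
&x(F)\le k \label{c:budget}\\
&x(B(u))\ge1 && u\in R \label{c:rep}\\
&x(B(v))\le1 && v\in C\setminus D \label{c:open}\\
&x\ge0.\notag
\end{align}
Because of~\eqref{c:open}, we write $x(B(v))$ in place of each minimum here, so the program is linear.

\begin{algorithm}[ht]
\caption{Iterative Rounding}
\label{alg:colors}
\begin{algorithmic}[1]
\State $D\gets\emptyset$, $R\gets\emptyset$; find $x\ge0$ satisfying~\eqref{eq:inv}
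\Repeat
  \For{each $v\in C\setminus D$ with $x(B(v))\ge1$}
    \State add $v$ to $D$, and let $Q=\{u\in R:B(u)\cap B(v)\ne\emptyset\}$
    \State if $r_u>2r_v$ for all $u\in Q$, set $R\gets(R\setminus Q)\cup\{v\}$ \label{line:evict}
  \EndFor
  \State $x\gets$ an optimal extreme point of $\mathrm{LP}(D,R)$
\Until{$x(B(v))<1$ for all $v\in C\setminus D$}
\Ensure $S=\{f\in F:x_f>0\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:colors}
\pcks has a deterministic polynomial-time $9$-approximation that opens at most $k+c-1$ centers.
\end{theorem}

\begin{proof}
We first check that Algorithm~\ref{alg:colors} maintains~\eqref{eq:inv}. Adding a client with $x(B(v))\ge1$ to $D$ changes no $\Phi_i(x)$, and Line~\ref{line:evict} preserves the conditions on $R$. After the inner loop, $x$ lies in the bounded feasible region of $\mathrm{LP}(D,R)$ and has value at least $m_1$. So the new $x$ exists and satisfies~\eqref{eq:inv}. Every round after the first enlarges $D$, so there are at most $n+1$ rounds.

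\emph{Number of centers.} The final $x$ is an extreme point at which no constraint~\eqref{c:open} is tight. Hence the $c+|R|$ rows of~\eqref{c:color}--\eqref{c:rep}, restricted to the columns in $S$, have rank $|S|$. By~\eqref{eq:inv} we have $|R|\le k$, and if $|R|<k$ it follows that $|S|\le k+c-1$. If $|R|=k$, the balls of $R$ contain all of $S$. The restricted row~\eqref{c:budget} is then the sum of the restricted rows~\eqref{c:rep}, and again $|S|\le k+c-1$.

\emph{Distances.} We show by induction on the radius that $d(u,S)\le3r_u$ for every $u$ that ever enters $R$. If $u$ stays in $R$, then $B(u)$ contains a facility of $S$. Otherwise $u$ is replaced by some $v$ with $r_v<r_u/2$ whose ball intersects $B(u)$, and
\[
d(u,S)\le r_u+r_v+d(v,S)\le r_u+4r_v\le3r_u.
\]
If $v\in D$ never enters $R$, its ball intersects that of some $u$ that was in $R$ and has $r_u\le2r_v$. Then $d(v,S)\le r_v+r_u+3r_u\le9r_v$. Thus all of $D$ is $9$-covered.

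\emph{Quotas.} A client outside $D$ with $x(B(v))>0$ is $1$-covered. So every client that contributes to $\Phi_i(x)$ is $9$-covered, and each contributes at most $1$. Since $\Phi_i(x)\ge m_i$, every quota is met.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The two general guarantees of~\cite{CS24} can be obtained, and improved, without radius classes or path packing. The best possible ratio for \pkso now lies between $3$ and $5$, assuming $P\ne NP$. In the proof of Theorem~\ref{thm:outliers}, the walk from $v$ reaches a center of $\cA^\lambda$ after three steps, and the other two steps are due to the merge. Can they be avoided? For \pcks, we leave open the question of Chekuri and Song of whether a constant ratio is achievable with only $k$ centers for fixed $c$.

\end{document}
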